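# Sharp Noise Thresholds for Uniform Loss Convergence in Networks with Linear Output Units

Claude

*Autonomous unpublished manuscript*

***Abstract*— Holmström and Koistinen showed that the loss of a classifier trained on $n$ samples with additive noise of level $h_n\to0$ converges to the true loss, uniformly over any uniformly bounded family of networks with $k$ inputs, if $nh_n^k\to\infty$. We determine how far this condition can be relaxed for networks with linear output units, when $k\ge2$ and the inputs have a density. For uniformly bounded networks with one hidden layer of fixed size and any bounded activation function, $nh_n/\log n\to\infty$ suffices in every dimension. For a specially constructed smooth sigmoid and four hidden units this condition is also necessary, whatever the densities of the data and the noise. With the same sigmoid and two hidden layers the original condition is necessary. For nonlinear output units with bounded input we obtain partial results, which connect the problem with locally decodable codes.**

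## I. Introduction

A network with unrestricted weights can overfit even when it has very few units [2]. One way to restrain it is to perturb each training vector with fresh noise whenever the vector is presented. Holmström and Koistinen [1] observed that the inputs are then drawn from the kernel estimate

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(x)=h^{-k}K(x/h),\quad x\in\mathbf R^k,$$

where $K$ is the noise density and $h$ the noise level. They bounded the error of the resulting loss function by the $L_1$ errors of such estimates. For a classifier this gives convergence to the true loss, uniformly in the weights, when

$$h_n\to0,\qquad nh_n^k\to\infty.\tag{1}$$

For a mapping with $m$ outputs their exponent is $k+m$. These results [1, Theorems 1 and 4] allow a noncompact weight set and deliberately ignore the layered structure of the network. For large $k$, however, (1) lets the noise decay only very slowly. We ask how much of this noise is needed.

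Devroye [3] proved that (1) is necessary for $L_1$ consistency, so the question cannot be answered through the $L_1$ error. The same condition appears in later work on noise regularization [4]. Expansions that replace the noise by a penalty term [5] are not uniform over unbounded weights. Limit theorems for smoothed empirical measures, such as those of [6], assume entropy or smoothness conditions that our function classes do not satisfy. The closest capacity bounds known to us are those of Fathollah Pour and Ashtiani [7]. They allow unbounded weights, but require a monotone Lipschitz activation and add noise after every layer. In our setting only the training vectors are perturbed.

For uniformly bounded networks with one hidden layer of fixed size and linear output units, we replace (1) by

$$h_n\to0,\qquad nh_n/\log n\to\infty.\tag{2}$$

We construct a smooth increasing activation function for which the second condition in (2) is necessary whenever $k\ge2$. With this activation and a second hidden layer, (1) itself is necessary.

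The main idea is that, under Gaussian noise, each hidden unit acts like a single well-spread query into a table of polynomial size. The network therefore resembles the decoder of a locally decodable code [9]. With linear outputs the squared error involves only two units at a time, and codes with two queries hold only logarithmically many bits [10]. The link between such codes and uniform laws of large numbers comes from [11], and bounding them by a matrix inequality is a known method (cf. [12]). The logarithm is analogous to the one for random Cayley graphs [13]. What is new is the passage from noisy networks to codes, and a matching example built from two nearly parallel oscillating functions.

Our lower bounds concern the worst case over activation functions. A network of fixed size with the logistic activation throughout needs no noise for uniform convergence [15], and neither does a bounded network that depends continuously on a compact set of weights.

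Section II treats linear output units. Section III gives bounds for nonlinear output units, where we do not determine the exact threshold. Section IV is a summary, and the proofs are in the Appendix.

## II. Networks with Linear Output Units

### A. The Training Problem

Let $(X_i,Y_i)$ be independent copies of a random vector $(X,Y)$ in $\mathbf R^k\times\mathbf R^m$. Throughout, $k\ge2$, $X$ has a density $f$, and $E\|Y\|^2<\infty$. The noise is a random vector $(S,S')$ in $\mathbf R^k\times\mathbf R^m$, independent of the data, such that $S$ has a density $K$ and $E\|S'\|^2<\infty$. For a network $g(x,w)$, $w\in W$, put

$$\lambda(w)=E\|Y-g(X,w)\|^2,\qquad \lambda_h^{(n)}(w)=\frac1n\sum_{i=1}^nE_{S,S'}\|Y_i+hS'-g(X_i+hS,w)\|^2 .$$

Thus $\lambda_h^{(n)}$ is the training loss when unlimited noisy copies are used. The model includes Procedure 2 of [1]. With $S'=0$ it includes Procedure 1 when all classes share one noise level. As in [1], we assume

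$$M:=\sup_{x\in\mathbf R^k,\,w\in W}\|g(x,w)\|<\infty.\tag{3}$$

We seek the deterministic sequences $h_n>0$ for which

$$\lim_{n\to\infty}\ \sup_{w\in W}\big|\lambda_{h_n}^{(n)}(w)-\lambda(w)\big|=0\quad\text{with probability 1.}\tag{4}$$

Call $g$ a *ridge network* if, for a fixed $N$, each of its outputs has the form $\sum_{j=1}^N\phi_j(\langle u_j,x\rangle)$. The unit vectors $u_j$ and the bounded Borel functions $\phi_j$ may depend on $w$ in any way. A network with one hidden layer, a bounded Borel activation and linear output units is a ridge network. So is a projection pursuit model [8], in which the bounded functions $\phi_j$ are themselves learned.

### B. A Sufficient Condition for One Hidden Layer

In place of the $L_1$ norm of a function $\rho$ we use

$$\|\rho\|_{(q)}=\sup\Big|\int\rho(x)\prod_{j=1}^q\phi_j(\langle u_j,x\rangle)\,dx\Big|,$$

where the supremum is over unit vectors $u_j$ and Borel functions $\phi_j:\mathbf R\to[-1,1]$. This norm is at most $\|\rho\|_1$ and is nondecreasing in $q$. It is invariant under translations and mass-preserving dilations, and convolution with a probability density does not increase it.

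Let $\gamma_h$ be the centered normal density with covariance $h^2I$, and let $\epsilon_i$ be independent uniform signs. Define

$$R_q(n,h)=\sup_{\|x_1\|,\dots,\|x_n\|\le1}E\Big\|\frac1n\sum_{i=1}^n\epsilon_i\gamma_h(\cdot-x_i)\Big\|_{(q)}.$$

We compare $R_q$ with a finite problem. An *$(n,L,\beta)$-scheme with $q$ queries* consists of random vectors $(J_{i1},\dots,J_{iq})\in\{1,\dots,L\}^q$, $i=1,\dots,n$, such that for some probability vectors $\pi_1,\dots,\pi_q$,

$$P(J_{ij}=a)\le\beta\pi_j(a)\quad\text{for all }i,j,a.$$

Its *value* is

$$V=E_\epsilon\max_{c_1,\dots,c_q\in\{-1,1\}^L}\ \frac1n\sum_{i=1}^n\epsilon_i\,E_J\prod_{j=1}^qc_j(J_{ij}).$$

The value measures how well $n$ random signs can be stored in $q$ tables and recovered by reading one entry of each.

*Proposition 1:* There is $C=C(k,q)$ such that, for $n\ge2$ and $1/n\le h\le1$,

$$R_q(n,h)\le V^*+C\sqrt{(\log n)/n},$$

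where $V^*$ is the supremum of the values of $(n,L,C/h)$-schemes with $q$ queries and $L\le n^C$.

The dimension enters the exponent of $L$, but $\beta$ is of order $1/h$ in every dimension. For two queries, $L$ matters only through its logarithm.

*Proposition 2:* A scheme with two queries has $V\le2\sqrt{2\beta\log(2L)/n}$. Hence, for $n\ge2$ and $1/n\le h\le1$,

$$R_2(n,h)\le C(k)\sqrt{\frac{\log n}{nh}}.\tag{5}$$

*Theorem 1:* If $g$ is a ridge network satisfying (3), then (2) implies (4).

No bound on the weights is assumed beyond (3), and the activation need not be continuous.

### C. Lower Bounds

Following an idea of [2] and [14], we hide a dense family of functions in the tail of a sigmoid. Let $\chi_j:\mathbf R\to[0,1]$, $j\ge1$, be smooth and supported in $(0,1)$. Choose them so that every continuous $\chi:\mathbf R\to[0,1]$ supported in $(0,1)$ is the uniform limit of a subsequence. Fix $0<\varepsilon_0\le1$, write $\sigma_0(t)=(1+e^{-t})^{-1}$, and set

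$$\sigma(t)=\sigma_0(t)+\int_{-\infty}^t\sum_{j\ge1}\chi_j\big(2^j(\tau-j)/\varepsilon_0\big)\,d\tau.\tag{6}$$

Then $\sigma$ is infinitely differentiable, $0<\sigma'\le5/4$, and $|\sigma-\sigma_0|\le\varepsilon_0$. In the next two theorems the hidden units have activation $\sigma$, the output units are linear, and

$$W=\{w:\ \sup_x\|g(x,w)\|\le3\}.$$

*Theorem 2:* Let $g$ have one hidden layer of four units. Take any data distribution and noise as in Section II-A, and suppose that $\liminf_n nh_n/\log n<\infty$. Then there is $c>0$ such that, with probability 1,

$$\limsup_{n\to\infty}\ \sup_{w\in W}\big(\lambda(w)-\lambda_{h_n}^{(n)}(w)\big)\ge c.$$

Moreover, training fails on a nonrandom subset $W'\subset W$, which depends on the distribution and on $c$. With probability 1, for infinitely many $n$, every $w\in W'$ with $\lambda_{h_n}^{(n)}(w)\le\inf_{W'}\lambda_{h_n}^{(n)}+c/4$ has $\lambda(w)\ge\inf_{W'}\lambda+c/4$.

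For this network and $h_n\to0$, property (4) is therefore equivalent to $nh_n/\log n\to\infty$. No choice of the noise density changes the threshold.

The example is an interference pattern. Two rapidly oscillating ridge functions with almost the same direction produce slow beats in the perpendicular direction. The beat frequency can be chosen separately in each strip of width $h$, and one frequency can be fitted to about $\log n$ training vectors.

With one more layer the improvement disappears. The next result combines [3] with the fact that a fixed network with two hidden layers can be a universal approximator [14].

*Theorem 3:* Let $g$ have two hidden layers, of $2k$ and two units. For any data distribution and noise as in Section II-A,

$$\sup_{w\in W}\big|\lambda_h^{(n)}(w)-\lambda(w)\big|\ge\frac14\int|f_{n,h}-f|,$$

and (4) holds if and only if (1) holds.

### D. Finite Samples and the Choice of Noise

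Take standard Gaussian $K$ and $S'=0$, and define

$$\Gamma(n,h)=\sup\ E\sup_{w\in W}\big|\lambda_h^{(n)}(w)-E\lambda_h^{(n)}(w)\big|.$$

The outer supremum is over all distributions for which $X$ has a density supported in the unit ball and $\|Y\|\le1$.

*Theorem 4:* For a ridge network satisfying (3), $n\ge2$ and $1/n\le h\le1$,

$$\Gamma(n,h)\le C(k,m,N,M)\sqrt{\frac{\log n}{nh}}.$$

For the network of Theorem 2 there are $c,h_0>0$ such that, for all $n$ and $h\le h_0$,

$$\Gamma(n,h)\ge c\min\Big\{1,\sqrt{\frac{\log(1/h)}{nh}}\Big\}.$$

The bounds have the same order when $(\log n)/n\le h\le n^{-\alpha}$ for a fixed $\alpha>0$.

Consider a classification problem whose class densities are twice continuously differentiable on $\mathbf R^k$ and supported in the unit ball. Then $E\lambda_h^{(n)}-\lambda=O(h^2)$ uniformly in $w$. For a ridge network satisfying (3), the choice $h=((\log n)/n)^{1/5}$ thus gives an expected uniform error $O(((\log n)/n)^{2/5})$ in every fixed dimension. Optimizing the usual $L_1$ bound gives $O(n^{-2/(k+4)})$.

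## III. Nonlinear Output Units

A nonlinear output unit couples more than two hidden units, so the network can imitate codes with more than two queries. We use a variant of Efremenko's code [16], built on the set systems of Grolmusz [17]. It is embedded in the real line through digits without carries, as in Briët and Green [18].

*Theorem 5:* Let $g$ have one hidden layer of twelve units with activation $\sigma$, and one logistic output unit. Let $W$ consist of the weights for which the input of the output unit is at most $1000$ in absolute value for all $x$. There are $c,h_0>0$ such that, for all $n$ and $h\le h_0$,

$$\Gamma(n,h)\ge c\min\Big\{1,\sqrt{\frac{\Lambda(h)}{nh}}\Big\},\qquad \Lambda(h)=\exp\Big(c\,\frac{(\log\log h^{-1})^2}{\log\log\log h^{-1}}\Big).$$

The factor $\Lambda(h)$ outgrows every power of $\log(1/h)$. Hence the upper bound of Theorem 4 fails for logistic outputs, even with a higher power of the logarithm. The distribution in this example depends on $h$, so the example does not refute (4) under (2) for a fixed distribution.

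In the other direction, the Cauchy–Schwarz argument of [19] gives a bound for every $q$.

*Proposition 3:* Put $\alpha=2^{-q-1}/(k+2)$. There are $c,C>0$, depending on $k$ and $q$, such that $R_q(n,h)\le Ch^c$ whenever $h\le1/2$ and $n\ge h^{-k+\alpha}$.

A *$(q,\delta,\eta)$-locally decodable code* maps binary messages to binary words so that each message bit can be recovered with probability at least $1/2+\eta$ by reading $q$ positions, even after an arbitrary fraction $\delta$ of the positions has been changed.

*Theorem 6:* Let $g=\psi\circ g_0$, where $g_0$ is a ridge network satisfying (3) and $\psi:\mathbf R^m\to\mathbf R^m$ is continuous. Let $h_n\to0$.

1) If $h_n\ge n^{-1/k-o(1)}$, then (4) holds.
2) Suppose that $h_n\ge n^{-1+\varepsilon}$ for some $\varepsilon>0$ and that (4) fails. Then, for some fixed $q$ and $\delta,\eta,C>0$, there are $(q,\delta,\eta)$-locally decodable codes with arbitrarily large message length $d$ and word length at most $d^C$.

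Part 1) allows $h_n=n^{-1/k}/\log n$, so (1) is never necessary for these networks. The existence of the codes in part 2) is an open problem (see [20, Section 1.4]). If they do not exist, then $h_n=n^{-1+\varepsilon}$ suffices for every $0<\varepsilon<1$ and in every dimension.

## IV. Conclusions

For uniformly bounded networks of fixed size with linear output units, we have found how fast the noise may vanish if the loss is to converge uniformly for every bounded activation function. When $k\ge2$, the condition is $nh_n/\log n\to\infty$ for one hidden layer, and four hidden units show that it is sharp. For two hidden layers, the condition $nh_n^k\to\infty$ of [1] cannot be improved.

For one hidden layer followed by continuous nonlinear output units with bounded input, the condition of [1] is not necessary, but the finite-sample bound of the linear case can fail. The exact threshold there remains open.

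## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ or $h$. Expectations of suprema are outer expectations where necessary. We use symmetrization and the contraction principle for random signs [21].

We also use the bounded differences inequality [22]. If changing one of $n$ independent variables changes $\Phi$ by at most $2/n$, then $P(|\Phi-E\Phi|>\tau)\le2e^{-n\tau^2/2}$. For $p$ such functions,

$$E\max_v\Phi_v\le\max_vE\Phi_v+\sqrt{2(\log p)/n}.\tag{A1}$$

*Proof of Proposition 1:* Fix $x_1,\dots,x_n$ in the unit ball and put $\eta=h/n\ge n^{-2}$. Let $[x]$ be obtained by rounding each coordinate of $x$ down to a multiple of $\eta$. Choose an $\eta$-net of the unit sphere with at most $(3/\eta)^k$ points, and fix a tuple $v=(v_1,\dots,v_q)$ of net points.

We first define a scheme that depends on the directions only through $v$. Let $B_1,\dots,B_q$ be independent centered normal vectors. The covariance of $B_j$ is $s^2=h^2/(2q)$ along $v_j$ and the identity on the orthogonal complement. Put

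$$J_{ij}=\big([x_i]+[B_j],\ ([B_l])_{l\ne j}\big).$$

The density of $B_j$ is at most $s^{-1}e^{-\|x\|^2/2}$. Since $[x_i]$ is bounded, the density of $[x_i]+B_j$ is at most $(C/h)\gamma_{\sqrt2}$. Also $[x_i]+[B_j]=\big[[x_i]+B_j\big]$. Therefore

$$P(J_{ij}=a)\le(C/h)\pi_j(a),\tag{A2}$$

where $\pi_j$ is the law of $([G],([B_l])_{l\ne j})$ for an independent $G$ with density $\gamma_{\sqrt2}$.

Now let $u_j$ be any unit vectors with $\|u_j-v_j\|\le\eta$. Let $T$ be an independent centered normal vector with covariance $h^2I-s^2\sum_ju_ju_j^{\mathsf T}$, which is at least $h^2I/2$. Then

$$x_i+T+\sum_j\langle v_j,B_j\rangle u_j$$

has density $\gamma_h(\cdot-x_i)$. Compare this vector with

$$\xi_i=[x_i]+T+\sum_j\langle u_j,[B_j]\rangle u_j .$$

Given the $B_j$, both are translates of $T$, and the translations differ by at most $C\eta(1+\sum_j\|B_j\|)$. Their densities therefore differ by at most $C\eta/h=C/n$ in $L_1$. Furthermore,

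$$\langle u_j,\xi_i\rangle=\langle u_j,T\rangle+\langle u_j,[x_i]+[B_j]\rangle+\sum_{l\ne j}\langle u_l,[B_l]\rangle\langle u_j,u_l\rangle .$$

For fixed $T$ we can thus write $\phi_j(\langle u_j,\xi_i\rangle)=c_j(J_{ij})$, where $|c_j|\le1$ and $c_j$ does not depend on $i$.

Condition on $\max_j\|B_j\|\le\sqrt{qkn}$, an event of probability at least $1-1/n$. This changes the expectation of each product $\prod_jc_j(J_{ij})$ by at most $2/n$, and at most doubles the constant in (A2). For each $j$, the variables $J_{ij}$ now take values in a common set of at most $n^C$ elements. Restricting $\pi_j$ to this set and normalizing, we obtain an $(n,L,C/h)$-scheme with $L\le n^C$.

Let $\Phi_v$ be the supremum defining $\|n^{-1}\sum_i\epsilon_i\gamma_h(\cdot-x_i)\|_{(q)}$, restricted to $\|u_j-v_j\|\le\eta$. A multilinear form on a product of cubes attains its largest absolute value at sign vectors, and its sign can be reversed by reversing $c_1$. Averaging over $T$, we get $E\Phi_v\le V^*+C/n$. There are at most $n^C$ tuples $v$, so (A1) completes the proof. □

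*Proof of Proposition 2:* Put $p_{ij}(a)=P(J_{ij}=a)$ and $\rho_j=\pi_j+n^{-1}\sum_ip_{ij}$. Then

$$\sum_a\rho_j(a)=2,\qquad p_{ij}\le\beta\rho_j,\qquad\sum_ip_{ij}\le n\rho_j.\tag{A3}$$

Discard the positions where $\rho_j=0$. Let $P_i(a,b)=P(J_{i1}=a,J_{i2}=b)$ and define matrices by $A_i(a,b)=P_i(a,b)/\sqrt{\rho_1(a)\rho_2(b)}$. By the Cauchy–Schwarz inequality,

$$\|A_i\xi\|^2\le\sum_a\frac{p_{i1}(a)}{\rho_1(a)}\sum_b\frac{P_i(a,b)\xi_b^2}{\rho_2(b)}\le\beta\sum_b\frac{p_{i2}(b)}{\rho_2(b)}\xi_b^2 .$$

Thus $\|\sum_iA_i^{\mathsf T}A_i\|\le n\beta$, and by symmetry $\|\sum_iA_iA_i^{\mathsf T}\|\le n\beta$.

For matrices with at most $L$ rows and columns, if both of these operator norms are at most $v$, then $E\|\sum_i\epsilon_iA_i\|\le\sqrt{2v\log(2L)}$ [23, Theorem 4.1.1]. The expression maximized in $V$ is the bilinear form of $n^{-1}\sum_i\epsilon_iA_i$ at the vectors $c_1\sqrt{\rho_1}$ and $c_2\sqrt{\rho_2}$, each of length $\sqrt2$. This gives the bound on $V$, and Proposition 1 gives (5). □

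We need three lemmas to pass from $R_q$ to the loss. We include $q=\infty$ by setting $\|\cdot\|_{(\infty)}=\|\cdot\|_1$. For a Borel set $A\subset\mathbf R^m$, let $f_A$ be the density of the measure $P(X\in\cdot\,,Y\in A)$, and put

$$D_{n,A}=\frac1n\sum_{i=1}^n1_A(Y_i)K_{h_n}(\cdot-X_i)-f_A .$$

*Lemma 1:* If $h_n\to0$ and $R_q(n,ah_n)\to0$ for every $0<a\le1$, then $\|D_{n,A}\|_{(q)}\to0$ with probability 1.

*Proof:* Write $h=h_n$. The signed measure $\mu_n=n^{-1}\sum_i1_A(Y_i)\delta_{X_i}-f_A$ has total variation at most $2$, and $D_{n,A}=\mu_n*K_h+(f_A*K_h-f_A)$. Replacing $K_h$ by $K_h*\gamma_{ah}$ in the first term gives

$$\|D_{n,A}\|_{(q)}\le\|\mu_n*\gamma_{ah}\|_{(q)}+2\|K-K*\gamma_a\|_1+\|f_A*K_h-f_A\|_1 .$$

The last term tends to zero. For $b\ge1$, symmetrization, contraction and dilation give

$$E\|\mu_n*\gamma_{ah}\|_{(q)}\le2R_q(n,ah/b)+2P(\|X\|>b).$$

Let $n\to\infty$, then $b\to\infty$ and $a\to0$. It follows that $E\|D_{n,A}\|_{(q)}\to0$. The bounded differences inequality and the Borel–Cantelli lemma give convergence with probability 1. □

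*Lemma 2:* Assume (3) and $h_n\to0$. Then (4) holds if, for each $A$ and $y\in\mathbf R^m$,

$$\sup_{w\in W}\Big|\int\|y-g(x,w)\|^2D_{n,A}(x)\,dx\Big|\to0\quad\text{with probability 1.}\tag{A4}$$

*Proof:* Choose a function $\tilde Y$ of $Y$ with finitely many values and $E\|Y-\tilde Y\|^2\le\delta^2$. Let $\tilde\lambda$ and $\tilde\lambda_n$ be the two losses formed with $\tilde Y$ and $S'=0$. Their difference is a finite sum of the integrals in (A4), so it tends to zero uniformly. By Minkowski's inequality, for every $w$,

$$\Big|\sqrt\lambda-\sqrt{\tilde\lambda}\Big|\le\delta,\qquad\Big|\sqrt{\lambda^{(n)}_{h_n}}-\sqrt{\tilde\lambda_n}\Big|\le\Big(\frac1n\sum_i\|Y_i-\tilde Y_i\|^2\Big)^{1/2}+h_n\big(E\|S'\|^2\big)^{1/2}.$$

The last expression has upper limit at most $\delta$ with probability 1. Since $\lambda$ is bounded on $W$, letting $\delta\to0$ along a sequence proves (4). □

*Lemma 3:* Each output of a ridge network satisfying (3) is a linear combination of ridge functions bounded by $1$, with coefficients of total absolute value at most $(2N+1)M$.

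*Proof:* Write the output as $G(x)=\sum_j\phi_j(\langle u_j,x\rangle)$ and merge terms with parallel directions. Choose $v\perp u_1$ with $\langle u_j,v\rangle\ne0$ for all $j>1$. Average $G(x+sv)-G(sv)$ over $0\le s\le T$. For $j>1$ the contribution is $O(1/T)$, since it compares two translates of a bounded function. Hence $|\phi_1(\langle u_1,x\rangle)-\phi_1(0)|\le2M$, and the same holds for every $j$. Now use

$$G(x)=G(0)+\sum_j\big(\phi_j(\langle u_j,x\rangle)-\phi_j(0)\big).\qquad\square$$

*Proof of Theorem 1:* By Lemma 3, the supremum in (A4) is at most $m(\|y\|+(2N+1)M)^2\|D_{n,A}\|_{(2)}$. By (2) and (5), Lemma 1 applies with $q=2$. Lemma 2 gives (4). □

For the lower bounds, call a function of the form

$$t\mapsto\frac2\delta\big(\sigma(at+b+\delta)-\sigma(at+b)\big)-1,\qquad\delta>0,$$

a *block*. It uses two units and takes values in $[-1,3/2]$.

*Lemma 4:* For any finite Borel measure $\mu$ on $\mathbf R$, every Borel function $\phi:\mathbf R\to[-1,1]$ is a limit in $\mu$-measure of blocks.

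*Proof:* By Lusin's theorem we may assume that $1+\phi$ is continuous with compact support. Take $R$ so large that this support lies in $(-R,R)$ and $\mu(\{|t|>R\})$ is small. Let $a_jt+b_j$ map $[-R,R]$ increasingly onto $[j,j+\varepsilon_02^{-j}]$. Since $\sigma_0'$ vanishes at infinity, (6) shows that a subsequence of $2\sigma'(a_jt+b_j)-1$ converges to $\phi$ uniformly on $[-R,R]$. Each of these functions is a pointwise limit of blocks as $\delta\to0$. □

In the lower bounds, $t$ and $z$ denote the first two coordinates of $x$. All outputs except the first are set to zero, and $g$ is identified with its first output.

*Lemma 5:* Let $\omega:\mathbf R\to(0,\infty)$ be a step function with finitely many jumps. Given finitely many functions $\rho\in L_1(\mathbf R^k)$, there is a sequence of weights for the network of Theorem 2 along which, for each of them,

$$\int g\rho\to0,\qquad\int g^2\rho\to\int\big(1-\cos(\omega(t)z)\big)\rho .$$

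*Proof:* Put $\phi(t)=\cos(\omega(t)t/\theta)$ and $g_\theta(x)=\phi(t)-\phi(t+\theta z)$. If $t$ is not a jump point and $\theta>0$ is small enough, then with $\omega=\omega(t)$,

$$g_\theta=\cos(\omega t/\theta)-\cos(\omega t/\theta+\omega z),\qquad g_\theta^2=(1-\cos\omega z)\big(1-\cos(2\omega t/\theta+\omega z)\big).$$

Dominated convergence and the Riemann–Lebesgue lemma give the two limits for $g_\theta$ as $\theta\to0$. For fixed $\theta$, apply Lemma 4 to the images of the measure $\sum|\rho|\,dx$ under $t$ and under $t+\theta z$. This approximates $g_\theta$ in measure by a difference of two blocks, which uses four units and is bounded by $5/2$. □

*Proof of Theorem 2:* Restrict $n$ to a subsequence on which $nh\le A\log n$, where $h=h_n$ and $A$ is a constant. Let $t_i,z_i$ be the first two coordinates of $X_i$. Let $f_1$ be the density of $t_1$ and $f_2$ that of $(t_1,z_1)$. Choose $b\ge1$ with $P(f_1(t_1)\le b)>0.9$ and $P(\|S\|\le b)>0.9$.

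For a constant $0<\kappa\le1/2$, put $n'=\lfloor\kappa n\rfloor$, and call $i$ *regular* if $i\le n'$ and $f_1(t_i)\le b$. Let $\ell=(2b+1)h$ and $p=\lfloor\log n/(4\log100)\rfloor$. The probability that some closed interval of length $\ell$ contains more than $p$ regular $t_i$ is at most

$$n\binom{n'}{p}(b\ell)^p\le n\,(eb\ell n'/p)^p,$$

as one sees by conditioning on the leftmost of them. For large $n$ we have $p\ge(\log n)/20$. Fix $\kappa$ so that $20eb(2b+1)\kappa A\le e^{-60}$. The bound is then at most $n^{-2}$. With probability 1, for all large $n$, there is no such interval and at least $0.9n'$ indices are regular.

Consider an interval $I=[ah,(a+1)h)$, $a\in\mathbf Z$. At most $p$ regular $t_i$ lie within distance $bh$ of $I$. By Dirichlet's simultaneous approximation theorem there is an integer $1\le j\le100^p\le n^{1/4}$ such that, for all these $i$, the number $jn^{1/4}z_i/(2\pi)$ is within $1/100$ of an integer. Take the least such $j$ and set $\omega=jn^{1/4}$ on $I$. On the exceptional event above, set $\omega\equiv n^{1/4}$.

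The function $\omega$ has finitely many jumps, satisfies $n^{1/4}\le\omega\le n^{1/2}$, and depends only on $X_1,\dots,X_{n'}$. Put $F(x)=\cos(\omega(t)z)$. The Riemann–Lebesgue lemma and dominated convergence give

$$\Big|\int Ff\Big|\le\int\sup_{\xi\ge n^{1/4}}\Big|\int\cos(\xi z)f_2(t,z)\,dz\Big|\,dt\to0.\tag{A5}$$

If $i$ is regular and $\|S\|\le b$, the argument of the cosine at $X_i+hS$ is within $2\pi/100+bhn^{1/2}$ of a multiple of $2\pi$. Hence $F(X_i+hS)\ge0.99$ for large $n$, and $E_SF(X_i+hS)\ge0.79$. The average of $E_SF(X_i+hS)$ over $i\le n'$ is therefore at least $0.9\cdot0.79-0.1>1/2$.

Given $X_1,\dots,X_{n'}$, the terms with $i>n'$ are independent and bounded by $1$. Their mean $\int F\,(f*K_h)$ tends to zero by (A5) and $\|f*K_h-f\|_1\to0$. By Hoeffding's inequality and the Borel–Cantelli lemma, their average tends to zero with probability 1. Thus

$$\liminf_n\int Ff_{n,h}\ge\kappa/2=:c.\tag{A6}$$

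Put $\lambda_0=E\|Y\|^2$ and expand the squares in the two losses. The constant term of the noisy loss tends to $\lambda_0$. Each cross term is the integral of $g$ against an $L_1$ function, because $X$ and $S$ have densities. By Lemma 5, (A5) and (A6), there are $w_n\in W$ with

$$\lambda(w_n)=\lambda_0+1+o(1),\qquad\lambda_h^{(n)}(w_n)\le\lambda_0+1-c+o(1).$$

This proves the first assertion.

Constant outputs in $[-1,1]$ attain every loss in $[\lambda_0,\lambda_0+1]$. Choose a constant network $w_*$ with $\lambda(w_*)=\lambda_0+1-c/2$, and let

$$W'=\{w_*\}\cup\{w\in W:\lambda(w)\ge\lambda_0+1-c/4\}.$$

Eventually $w_n\in W'$, while $\lambda_h^{(n)}(w_*)\to\lambda(w_*)$. So $w_*$ is eventually more than $c/4$ above the infimum of the noisy loss on $W'$. Every other element of $W'$ has true loss at least $\lambda(w_*)+c/4$. □

*Proof of Theorem 3:* Divide each coordinate axis into $D$ intervals, and let $A$ be a union of cells of the product partition. Let $\phi_j$ equal $aD^{-j}$ on interval number $a\in\{0,\dots,D-1\}$ of axis $j$. The sum $\sum_j\phi_j(x^{(j)})$ distinguishes the cells, so $1_A(x)=\psi(\sum_j\phi_j(x^{(j)}))$ for some continuous $\psi:\mathbf R\to[0,1]$.

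Use Lemma 4 to replace first the $\phi_j$ and then $\psi$ by blocks. This shows that $1_A$ is a limit, in the measure $(f+f_{n,h})\,dx$, of networks with weights in $W$. Such sets $A$ approximate every Borel set. The family also contains $0$, and it contains $-g$ whenever it contains $g$. The identity $\|y-g\|^2+\|y+g\|^2-2\|y\|^2=2\|g\|^2$ now gives

$$4\sup_W\big|\lambda_h^{(n)}-\lambda\big|\ge2\sup_A\Big|\int_A(f_{n,h}-f)\Big|=\int|f_{n,h}-f|.$$

By [3, Theorem 1], if this integral tends to zero in probability for some density $f$, then (1) holds. Thus (4) implies (1).

Conversely, let $h\le1$, $\|x_i\|\le1$ and $p=n^{-1}\sum_i\gamma_h(\cdot-x_i)$. A variance bound gives

$$E\Big|\frac1n\sum_i\epsilon_i\gamma_h(x-x_i)\Big|\le\sqrt{p(x)/(nh^k)}.$$

The Cauchy–Schwarz inequality with the weight $(1+\|x\|)^{k+1}$ gives $\int\sqrt p\le C$. Hence $R_\infty(n,h)\le C(nh^k)^{-1/2}$, and Lemmas 1 and 2 show that (1) implies (4). □

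*Proof of Theorem 4:* Expand $\|Y_i-g\|^2$, symmetrize, and remove the bounded factors that depend on $Y_i$ by contraction. Lemma 3 gives $\Gamma(n,h)\le CR_2(n,h)$, and (5) proves the upper bound.

For the lower bound, take numbers $z_1,\dots,z_H\in[0,1/4]$, specified below. For integers $|a|\le1/(40h)$ let $I_a=[20ha-10h,20ha+10h)$. Let cell $(a,i)$ be the ball of radius $h$ about $(20ha,z_i,0,\dots,0)$. There are $Q\ge cH/h$ cells. Generate $X$ by choosing a uniform cell and then a uniform point in it, and put $Y=0$. A noisy vector from cell $(a,i)$ satisfies

$$t\in I_a,\qquad|z-z_i|\le10h\tag{A7}$$

with probability at least $0.99$. Write $E_{ai}$ for expectation over such a vector.

Let $d_{ai}$ be $1/Q$ minus the fraction of training vectors drawn from cell $(a,i)$, and put $D=\sum|d_{ai}|$. Conditioning on the chosen cells and applying Jensen's inequality gives the first of the bounds

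$$\Gamma(n,h)\ge E\sup_{w\in W}\Big|\sum_{a,i}d_{ai}E_{ai}g^2\Big|,\qquad ED\ge c\min\{1,\sqrt{Q/n}\}.\tag{A8}$$

For the second, at least half the cells are unused if $n\le Q/2$. If $n>Q/2$, the second and fourth moments of the binomial distribution give $E|d_{ai}|\ge c(nQ)^{-1/2}$.

Set $b_{ai}=1$ if $d_{ai}>0$ and $b_{ai}=0$ otherwise. The positive $d_{ai}$ sum to $D/2$ and the others to $-D/2$.

Now take $z_i=8^{-i}$, with $H$ the largest integer such that $8^H\le h^{-1/2}$. Define

$$\omega=\pi\Big(2\cdot8^H+\sum_{i=1}^Hb_{ai}8^i\Big)\ \text{ on }I_a,$$

and $\omega=1$ outside these intervals. On $I_a$, the number $\omega z_i$ is within $\pi/7$ of $\pi b_{ai}$ modulo $2\pi$. Also $10h\omega\le40\pi\sqrt h$. For small $h$, (A7) shows that $E_{ai}(1-\cos(\omega(t)z))$ exceeds $1.8$ when $b_{ai}=1$ and is below $0.2$ when $b_{ai}=0$. By Lemma 5, the supremum in (A8) is at least $D/2$. Since $H\ge c\log(1/h)$, the lower bound follows. □

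*Proof of Theorem 5:* We use (A7) and (A8) with different $z_i$. Grolmusz [17] proved that, for all large $r$, there are $H\ge\exp(c(\log r)^2/\log\log r)$ vectors $v_i\in\{0,1\}^r$ such that $\langle v_i,v_l\rangle\equiv0\pmod6$ exactly when $i=l$.

Let $r$ be the largest integer for which $B=200(r+1)$ satisfies $50hB^{r+1}\le1$. Then $r\ge c\log h^{-1}/\log\log h^{-1}$, so $H\ge\Lambda(h)$ if the constant in $\Lambda$ is small enough. Put $z_i=\sum_{s=1}^rv_i^{(s)}B^{-s}$.

For a vector $\nu$ of $r$ nonnegative integers, let $C_a(\nu)\in\{0,\dots,6\}$ be the residue of $\sum_lb_{al}3^{\langle v_l,\nu\rangle}$ modulo $7$. The number $3$ has order $6$ modulo $7$, and $\sum_{j=0}^5\zeta^j\equiv0$ for $\zeta\not\equiv0,1$. Hence

$$\sum_{j=0}^5C_a(\nu+jv_i)\equiv6\,b_{ai}\,3^{\langle v_i,\nu\rangle}\pmod7.\tag{A9}$$

Let $\nu(\tau)$ be the vector of the first $r$ base-$B$ digits of the fractional part of $\tau$. Suppose that the first $r+1$ digits all lie in $\{1,\dots,B-6\}$. If $|z-z_i|\le10h$ and $0\le j\le5$, adding $j(z-z_i)$ leaves the first $r$ digits unchanged, and adding $jz_i$ causes no carry. Thus

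$$\nu(\tau+jz)=\nu(\tau)+jv_i.\tag{A10}$$

For $\tau$ uniform modulo $1$, the digit condition fails with probability at most $6(r+1)/B=0.03$.

Define $\phi(t)=C_a(\nu(t/\theta))$ on $I_a$, and $\phi=0$ outside these intervals. Put

$$\Sigma(x)=\sum_{j=0}^5\phi(t+j\theta z),\qquad F=1\{\Sigma\not\equiv0\ (\mathrm{mod}\ 7)\}.$$

Consider a noisy vector from cell $(a,i)$ and let $\theta\to0$. Since $t$ has a density, $t/\theta$ becomes uniform modulo $1$. The probability that $t\in I_a$ but some $t+j\theta z\notin I_a$ tends to zero. By (A7), (A9) and (A10), for small $\theta$ we have $F=b_{ai}$ with probability at least $0.9$ in every cell. Consequently $\sum d_{ai}E_{ai}F\ge0.4D$.

Since $\Sigma\in\{0,\dots,36\}$, we can write $F=\sum_{l=1}^{36}c_l1\{\Sigma\ge l\}$ with $|c_l|\le1$. For some $l$, therefore,

$$\Big|\sum_{a,i} d_{ai}E_{ai}1\{\Sigma\ge l\}\Big|\ge D/90.$$

The function $\sigma_0(20(\Sigma-l+\tfrac12))^2$ differs from this indicator by less than $10^{-4}$. By Lemma 4, each of the six terms of $\Sigma$ can be approximated in measure by $3+3\cdot(\text{block})$. The resulting network has twelve hidden units, and the input of its output unit is bounded by $900$. The supremum in (A8) is thus at least $D/100$. □

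*Proof of Proposition 3:* Partition $\mathbf R^k$ into cubes of side $\ell=h^{1+\alpha}$, and let $p_i$ be the uniform density on the cube containing $x_i$. Since $\|\gamma_h(\cdot-x_i)-\gamma_h*p_i\|_1\le Ch^\alpha$, it suffices to bound $E\|n^{-1}\sum_i\epsilon_ip_i\|_{(q)}$.

A cube containing $n_0$ points contributes at most $\sqrt{n_0}/n$ to the expected $L_1$ norm. So the cubes with $n_0>h^{-\alpha}$ contribute at most $h^{\alpha/2}$ in total. The remaining sum $\Delta$ is constant on each cube, with independent centered values, and $|\Delta|\le A:=h^{-(k+2)\alpha}$. Note that $\ell A^{2^q}\le h^{1/2}$.

Given directions $u_j$, choose unit vectors $v_j\perp u_j$. In $\int\Delta\prod_j\phi_j$, replace $x$ by $x+\sum_js_jv_j$ and average over $s\in[0,1]^q$. The $j$th factor does not depend on $s_j$, and $x$ can be confined to a fixed ball. Apply the Cauchy–Schwarz inequality once for each $s_j$, and then Hölder's inequality in $x$. This gives

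$$\Big|\int\Delta\prod_j\phi_j\Big|^{2^q}\le CU(v),\qquad U(v)=\iiint\prod_{e\in\{0,1\}^q}\Delta\Big(x+\sum_js_j^{e_j}v_j\Big)\,ds^0\,ds^1\,dx,$$

where $s^0,s^1\in[0,1]^q$.

The product has expectation zero unless the point with $e=0$ shares a cube with another of the points. This confines $(s^0,s^1)$ to a set of measure at most $C\ell$. Hence $EU(v)\le C\ell A^{2^q}\le Ch^{1/2}$.

If each $v_j$ moves by at most $\ell^2$, then for fixed $(s^0,s^1)$ the integrand changes only on a set of $x$ of measure at most $C\ell$. So $U$ changes by at most $Ch^{1/2}$. Group the tuples $v$ according to an $\ell^2$-net, which has at most $h^{-C}$ elements. Within one group, the supremum of $|\int\Delta\prod_j\phi_j|$ has expectation at most $Ch^{2^{-q-1}}$. Inequality (A1) adds $C\sqrt{\log(1/h)/n}$, and $n\ge1/h$. □

*Proof of Theorem 6:* For fixed $y$, approximate $v\mapsto\|y-\psi(v)\|^2$ within $\delta$, on the bounded range of $g_0$, by a polynomial of some degree $q$. By Lemma 3, the supremum in (A4) is at most $2\delta+C\|D_{n,A}\|_{(q)}$. By Lemmas 1 and 2, (4) therefore holds if $R_q(n,ah_n)\to0$ for all finite $q$ and all $0<a\le1$. Under the hypothesis of part 1), this follows from Proposition 3.

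In part 2), this convergence must fail for some $q$ and $a$. By Proposition 1 there are $\delta>0$ and, for infinitely many $n$, schemes with $q$ queries such that

$$V\ge\delta,\qquad L\le n^C,\qquad\beta\le Cn^{1-\varepsilon}.$$

Define $p_{ij}$ and $\rho_j$ as in (A3). Assign the indices $i$ independently and uniformly to $d=\lfloor n^{\varepsilon/2}\rfloor$ groups. By Chernoff's inequality and (A3), each of the conditions

$$|G|\le\frac{2n}d,\qquad\sum_{i\in G}p_{ij}(a)\le\frac{2n}d\rho_j(a)\tag{A11}$$

fails with probability at most $\exp(-n/(3d\beta))$. For large $n$ we can thus fix a grouping that satisfies (A11) for all groups $G$ and all $j,a$.

Write $\epsilon_i=\epsilon_i'b_{G(i)}$, where $G(i)$ is the group of $i$, and the $\epsilon_i'$ and $b_G$ are independent uniform signs. For some fixed $\epsilon'$,

$$E_b\max_{c_1,\dots,c_q}\frac1n\sum_i\epsilon_i'b_{G(i)}E_J\prod_jc_j(J_{ij})\ge\delta.$$

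Encode $b\in\{-1,1\}^d$ by maximizing tables, writing the entry $c_j(a)$ in $\lceil L\rho_j(a)\rceil$ copies. The word has length $L'\le3qL$.

To decode $b_G$, select at most one index, each $i\in G$ having probability $d/(2n)$. Read a random copy of each $c_j(J_{ij})$ and output $\epsilon_i'\prod_jc_j(J_{ij})$. If no index is selected, output a random sign. By (A11), each position is read with probability at most $1/L\le3q/L'$. On average over $b$ and $G$, the output is correct with probability at least $1/2+\delta/4$.

These two properties define a $(q,3q,\delta/4)$-average-case smooth code. By [11, Lemma 1.11], such a code yields a $q$-query locally decodable code with word length $L'$ and message length at least $c(\delta)d$, whose other two parameters are positive and depend only on $q$ and $\delta$. Since $L'$ is polynomial in $d$, part 2) follows. □
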